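# Positive-Unlabeled Classification with a Single Score: The Exact Price of Prior Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive-unlabeled (PU) classifier can be adapted to class-prior shift by training one score and moving its threshold at test time. The guarantee of Nakajima and Sugiyama for this prior-invariant approach has order $n^{-1/4}$, against $n^{-1/2}$ for classifiers trained with the priors known. We determine how much of such a loss is unavoidable. Suppose that every test prior, if announced in advance, can be handled with excess risk $\varepsilon$ from a sample of size $n$. We prove that the best guarantee for a single score trained on a sample of size $2n$ is, in the worst case over models, of order
$$\varepsilon\Big(1+\log_+\frac1{n\varepsilon^2}\Big).$$
Prior invariance thus costs only a constant factor at the rate $n^{-1/2}$, and its worst-case cost at every faster polynomial rate is a factor of order $\log n$. The lower bound holds even if an oracle chooses the threshold and selects among polynomially many scores.

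## 1 Introduction

In positive-unlabeled (PU) classification, a learner sees examples of the positive class together with unlabeled examples. When the class-prior is known, the classification risk can be estimated and minimized directly (du Plessis et al., 2014; Kiryo et al., 2017). A known change of the prior at test time can be absorbed into the misclassification costs (Charoenphakdee and Sugiyama, 2019), although each new prior then calls for a new classifier.

Nakajima and Sugiyama (2021) proposed a *prior-invariant* alternative, DRPU. It fits one density ratio, discards the training data, and responds to a shift by changing only a threshold. The statistical term in their excess risk bound has order $n^{-1/4}$, while the bound they derive for direct PU learning has order $n^{-1/2}$. They explain the difference by the principle that a more general problem is harder to solve.

Their comparison is between two upper bounds, so it leaves open what prior invariance itself costs. The classifiers obtained by thresholding a score are nested, whereas separately trained classifiers need not be. Can this restriction alone make learning harder, whatever algorithm produces the score?

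We show that it can, and determine by how much. Table 1 compares our results with the closest guarantees. The contributions are (i) a lower bound for every method that adapts by thresholding, (ii) a reduction that matches this bound at every sample size and accuracy, and (iii) fixed models on which the gap persists for all large $n$. On one of them, the minimax rate is $1/n$ with the prior announced and $(\log n)/n$ with a single score.

**Table 1.** Guarantees for a single score learned from i.i.d. data. DRPU is due to Nakajima and Sugiyama (2021). Omniprediction refers to Okoroafor et al. (2025) and Gibbs and Tibshirani (2025).

| | DRPU | Omniprediction | This paper |
|---|---|---|---|
| Bound retains the rate $n^{-1/2}$ | × | up to logarithms | ✓ |
| Bound covers faster rates | × | × | ✓ |
| Proved gap to separate training for each prior | × | × | ✓ |

## 2 Preliminaries

This section defines the minimax risks to be compared and recalls earlier work. We write $\log$ for the base-two logarithm, $(x)_+=\max(x,0)$, and $\log_+x=(\log x)_+$. Information is measured in nats.

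### 2.1 Problem formulation

Fix a training prior $\pi\in(0,1)$. A *model* $\mathcal P$ is any set of pairs $(p_+,p_-)$ of class-conditional densities on $\mathbb R^d$, with laws $P_+,P_-$. Put $p=\pi p_++(1-\pi)p_-$ and $r^*=p_+/p$. A *sample of size $n$* consists of $n$ draws from $p_+$ and $n$ draws from $p$, all independent.

Under a test prior $\pi'\in[0,1]$, a classifier $h:\mathbb R^d\to\{0,1\}$ has risk $\pi'P_+(h=0)+(1-\pi')P_-(h=1)$. This is minimized by $1\{r^*>\theta(\pi')\}$, where
$$\theta(\pi')=\frac{1-\pi'}{\pi'(1-\pi)+\pi(1-\pi')}.$$
Let $\mathcal E_{\pi'}(h)$ be the excess over the minimum. With infima over randomized learners that receive a sample of size $n$, define
$$
\begin{aligned}
A_n(\mathcal P)&=\sup_{\pi'}\ \inf_{\hat h}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal E_{\pi'}(\hat h),\\
S_n(\mathcal P)&=\inf_{\hat r}\ \sup_{\pi'}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal E_{\pi'}\big(1\{\hat r>\theta(\pi')\}\big),\\
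S^\circ_{n,M}(\mathcal P)&=\inf_{\hat r_1,\dots,\hat r_M}\ \sup_{\pi'}\ \sup_{\mathcal P}\ \mathbb E\min_{j\le M}\inf_{t\in\mathbb R}\mathcal E_{\pi'}\big(1\{\hat r_j>t\}\big).
\end{aligned}
$$
All learners may know $\pi$ and $\mathcal P$. In $A_n$ the learner is also told $\pi'$, while in $S_n$ it is prior-invariant. In $S^\circ_{n,M}$, an oracle that knows the true distributions selects a score and a threshold after training. Hence $S^\circ_{n,M}\le S_n$. A lower bound on $S^\circ_{n,1}$ applies to DRPU with any hypothesis class, Bregman generator and prior estimator, and with any amount of test data.

### 2.2 A prior-free form of the excess risk

Let $q=(p_++p)/2$ and $\eta=r^*/(1+r^*)$. Toss a fair coin $Y$, and draw $X$ from $p_+$ if $Y=1$ and from $p$ otherwise. Then $X\sim q$ and $\Pr(Y=1\mid X)=\eta(X)$. A sample of size $n$ supplies $n$ independent pairs of this kind. For $c\in[0,1]$, define
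$$\rho_c(h)=\mathbb E_q\big[(\eta-c)_+(1-h)+(c-\eta)_+h\big].$$
The next statement is a version of the known equivalence between prior shift and cost-sensitive classification (Scott, 2012; Charoenphakdee and Sugiyama, 2019).

**Proposition 1.** *For $c=\theta(\pi')/(1+\theta(\pi'))$ we have $\mathcal E_{\pi'}(h)=\kappa\rho_c(h)$, where $\kappa$ depends only on the priors and $2\le\kappa\le2(1+\pi)/(1-\pi)$.*

### 2.3 Nested classifiers and omniprediction

Scores have been built from cost-sensitive classifiers by probing (Langford and Zadrozny, 2005), overlaying (Clémençon and Vayatis, 2010), and nesting constraints (Lee and Scott, 2010). For many nonparametric classes, thresholding a regression estimate is known to be rate-optimal (Yang, 1999; Audibert and Tsybakov, 2007).

Omniprediction (Gopalan et al., 2022) asks for one predictor that serves many losses. The work closest to our upper bound is that of Gibbs and Tibshirani (2025). They train one classifier per cost and merge these on fresh data, with additive error $\tilde O(n^{-1/2})$. Their guarantee holds relative to a comparator class, whereas ours concerns the Bayes risk. An additive term of that size cannot preserve a faster rate.

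In adversarial online learning, Liu et al. (2026) separate infinite loss families from finite ones. One of their lower bounds also places a threshold at the end of a path of nested intervals, but it chooses contexts adaptively from past outcomes. We know of no earlier separation between $A_n$ and $S_n$ for i.i.d. data.

## 3 The price of prior invariance

We now state the main results, which are proved in Appendix A. They are expressed through
$$\ell(n,\varepsilon)=\log_+\frac1{\max(n,1)\,\varepsilon^2}.$$

### 3.1 Lower bound

**Theorem 1.** *There is a universal constant $c_1>0$ with the following property. Let $n\ge1$, $0<\varepsilon\le1/16$ and $\ell=\ell(n,\varepsilon)$. Then some finite model $\mathcal P$ on $\mathbb R$ satisfies*
$$A_n(\mathcal P)\le\varepsilon\qquad\text{and}\qquad S^\circ_{2n,M}(\mathcal P)\ge c_1\varepsilon(1+\ell)\quad\text{for all }1\le M\le2^{\ell/1500}.$$
*The lower bound uses only test priors in $[1/4,3/4]$. Every pair in $\mathcal P$ has a set of $P_+$-mass at least $1/2$ and $P_-$-mass zero.*

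The last property is a strong form of irreducibility (Blanchard et al., 2010). The gap is therefore caused neither by extreme shifts nor by unidentifiable priors.

The construction arranges intervals of test priors in a tree. Each node owns some cells of the input space, whose order matters only for priors in that node's interval. Along one hidden path, the correct order at a node encodes the next turn of the path.

A learner that is told $\pi'$ has a single candidate path to check. It can locate the point where that path leaves the hidden one to within $O(1)$ nodes in expectation. A score must instead commit to one order at each node, which amounts to finding the hidden path, and the sample carries too little information for that. The idea of a weakly marked path in a tree comes from Arias-Castro et al. (2008), who studied its detection.

### 3.2 Matching upper bound

**Theorem 2.** *Let $n,N\ge0$ and $0<\varepsilon<1$. Every model with $A_n(\mathcal P)\le\varepsilon$ satisfies*
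$$S_{n+N}(\mathcal P)\le\frac{1+\pi}{1-\pi}\,\varepsilon\,\big(28+3\ell(N,\varepsilon)\big).$$

No margin, smoothness or complexity condition is needed. Taking $N=n$ and combining the two theorems gives the exact order of the price.

**Corollary 1.** *For all $n\ge1$ and $0<\varepsilon\le1/16$, with constants depending only on $\pi$,*
$$\sup\{S_{2n}(\mathcal P):A_n(\mathcal P)\le\varepsilon\}\ \asymp\ \varepsilon\Big(1+\log_+\frac1{n\varepsilon^2}\Big).$$

When $\varepsilon=n^{-a}$ with $a>1/2$ fixed, the choice $N=0$ shows that doubling the sample is unnecessary.

### 3.3 Construction of the score

Let $\delta=2^{-K}$ and $w=2^J\delta\le1$, with integers $0\le J\le K$. Suppose that a classifier $h_c$ has been trained for each multiple $c$ of $\delta$ in $[0,1]$. Bisection over these classifiers produces a score. As in other tree reductions (Beygelzimer et al., 2009), regret accumulates along the search path, here at $O(\varepsilon)$ per level. Algorithm 1 skips the top levels by using a pilot estimate $f$.

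**Algorithm 1 (score at a point $x$).**

1. If $w=1$, put $v(x)=1$. Otherwise obtain $f$ from Algorithm 2, and let $v(x)$ be the least $v\in\{w,2w,\dots,1\}$ satisfying at least one of the following:
   - (a) $v=1$;
   - (b) $v\ge f(x)+2w$;
   - (c) $v>f(x)-2w$ and $h_v(x)=0$.
2. Bisect $[v(x)-w,v(x)]$ exactly $J$ times. At a midpoint $m$, keep the upper half if $h_m(x)=1$ and the lower half otherwise.
3. Let $s(x)$ be the midpoint of the last interval, and return $\hat r(x)=s(x)/(1-s(x))$.

The pilot is trained once. It uses defensive forecasting (Vovk et al., 2005) with a polynomial potential (Cesa-Bianchi and Lugosi, 2003). Put $\varphi(t)=\min\{1,(t-1)_+\}$. For $g\in\{0,w,\dots,1\}$, a forecast $f\in[0,1]$ and $y\in\{0,1\}$, define
$$\xi_{g,+}(x,f)=h_g(x)\,\varphi\Big(\frac{g-f}w\Big),\qquad \xi_{g,-}(x,f)=(1-h_g(x))\,\varphi\Big(\frac{f-g}w\Big),$$
$$\zeta_{g,\pm}(x,f,y)=\pm\,\xi_{g,\pm}(x,f)\,(y-g),\qquad \Phi(Q)=\sum_{g,\pm}(Q_{g,\pm})_+^4 .$$

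**Algorithm 2 (pilot from $N$ fresh pairs $(X_t,Y_t)$ as in Section 2.2).**

1. Set $Q_0=0$.
2. For $t=1,\dots,N$, let $f_t(x)$ be the least $f\in[0,1]$ with
$$\Phi(Q_{t-1}+\zeta(x,f,1))\le\Phi(Q_{t-1}+\zeta(x,f,0)),$$
or $1$ if there is none. Set $Q_t=Q_{t-1}+\zeta(X_t,f_t(X_t),Y_t)$.
3. Return one of $f_1,\dots,f_N$, chosen uniformly at random.

**Proposition 2.** *Fix the classifiers $h_g$, let $N\ge1$, and put $\Delta=4N^{-3/4}w^{-1/2}$. For every $g$, both*
$$\mathbb E\,\mathbb E_q\big[(\eta-g)_+1\{f\le g-2w\}\big]\quad\text{and}\quad\mathbb E\,\mathbb E_q\big[(g-\eta)_+1\{f\ge g+2w\}\big]$$
*are at most $\rho_g(h_g)+\Delta$.*

The proof cancels a second-order term against a negative drift, a device also used by Liu et al. (2026). The fourth power avoids a logarithm of the number of classifiers, which would spoil Corollary 1 near $\varepsilon=n^{-1/2}$. Given the $h_c$, neither algorithm uses a class-prior.

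## 4 Discussions

Here we examine how robust the gap is and then return to DRPU.

### 4.1 Additional training data

Theorem 1 gives the score twice as much data as its competitor. A slightly smaller gap survives even when the competitor needs no data at all.

**Theorem 3.** *There is a universal $c_2>0$ such that, for all $N\ge1$ and $0<\varepsilon\le1/16$, some finite model satisfies*
$$A_0(\mathcal P)\le\varepsilon\qquad\text{and}\qquad S^\circ_{N,1}(\mathcal P)\ge c_2\,\varepsilon\,\frac{1+\ell(N,\varepsilon)}{\log(2+\ell(N,\varepsilon))}.$$

Together with Theorem 2, this shows that an additional sample of size $\Theta(\varepsilon^{-2})$ is sufficient, and in the worst case necessary, to obtain prior invariance at a constant-factor loss.

### 4.2 Models that do not depend on the sample size

**Theorem 4.** *For every $a>1/2$ there is a countable model on $\mathbb R$ with $A_n=O(n^{-a})$ and, for all large $n$,*
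$$S^\circ_{n,1}\ \gtrsim\ \begin{cases}n^{-a}\log n/\log\log n,&1/2<a<1,\\ n^{-a}\log n,&a\ge1.\end{cases}$$
*For $a\ge1$, the exact rates are $A_n\asymp n^{-a}$ and $S_n\asymp n^{-a}\log n$.*

Hence a rate $O(n^{-a})$ carries over to a single score in every model if and only if $a\le1/2$.

### 4.3 Convergence rate comparison to DRPU

Suppose that cost-sensitive PU learning has expected excess risk $O(n^{-1/2})$, uniformly over test priors and including its approximation error. Theorem 2 then gives one score with the same rate, thresholded at the same value $\theta(\pi')$ that DRPU targets. Prior invariance therefore never forces a change from $n^{-1/2}$ to $n^{-1/4}$. By Theorem 1, however, no improvement of DRPU that keeps its threshold-only adaptation can match direct learning in all models.

This comparison uses the assumptions of the direct learner. We do not claim that DRPU itself attains $n^{-1/2}$, and our score need not belong to a prescribed class of density ratios.

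## 5 Conclusions

We determined, up to constants, the worst-case cost of adapting to class-prior shift through a threshold alone. The cost is bounded at rates no faster than $n^{-1/2}$ and logarithmic at faster polynomial rates.

The hard models are specially constructed and their constants are large, so the results do not predict a visible gap on standard benchmarks. The upper bound uses the correct threshold and does not address prior estimation. We have not determined the optimal dependence on $\pi$, or whether the iterated logarithms in Theorems 3 and 4 are needed.

## Appendix A Proofs

### A.1 Proof of Proposition 1

The excess risk is the integral of $|\pi'p_+-(1-\pi')p_-|$ over the set where $h$ differs from the Bayes classifier. Substituting $p_-=(p-\pi p_+)/(1-\pi)$, $p_+=2q\eta$ and $p=2q(1-\eta)$ gives
$$\pi'p_+-(1-\pi')p_-=\kappa q(\eta-c),\qquad \kappa=\frac{2(1+\pi-2\pi\pi')}{1-\pi},\qquad c=\frac{1-\pi'}{1+\pi-2\pi\pi'}.$$
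This $c$ equals $\theta/(1+\theta)$, and $1+\pi-2\pi\pi'\in[1-\pi,1+\pi]$. ∎

### A.2 Proof of Theorem 1

The construction has parameters $k,L\in\{1,2,\dots\}$, $W,\beta\in(0,1/2]$, $\gamma>0$ and $\alpha\ge0$. Put $b=2^k$ and $B=2b^2/\beta\ge16$.

**The tree.** Nodes are words of length at most $L$ over the alphabet $\{0,1\}^k$. A node $u$ of depth $l$ carries a closed interval $T_u$ of length $t_l=W(\beta/(2b))^l$. The root interval is centered at $1/2$. The intervals of the $b$ children of $u$ are disjoint and lie in the concentric subinterval of $T_u$ of length $\beta t_l$. All these intervals lie in $[1/4,3/4]$.

**The cells.** Both densities are constant on each of finitely many disjoint unit intervals of the input space, called cells. A cell of *size* $m$ and *level* $\lambda$ has $P_+$-mass $m\lambda$ and $P_-$-mass $m(1-\lambda)$. Write $z=1-\pi'$. The Bayes label of such a cell is $1\{\lambda>z\}$, and mislabeling all of it costs
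$$m\,|\pi'\lambda-(1-\pi')(1-\lambda)|=m|\lambda-z|.\tag{1}$$

The model has one pair $(P_+^\omega,P_-^\omega)$ for each leaf $\omega$, built from three kinds of cells.

- *Gadgets.* Each node $u$ of depth $l<L$ owns $k$ pairs of cells $(C_{u,i,0},C_{u,i,1})$, each cell of size $\gamma/(kt_l)$. If $u$ is a prefix of $\omega$ and the next letter is $\sigma$, the gadget is in *state $\sigma$*: the level of $C_{u,i,\sigma_i}$ is the right endpoint of $T_u$, and the level of its partner is the left endpoint. Otherwise the gadget is *neutral*: all its levels equal the midpoint of $T_u$.
- *Alarms.* Each non-root node owns a cell of $P_-$-mass zero. Its $P_+$-mass is zero if the node is a prefix of $\omega$, and $\alpha$ otherwise.
- *Fillers.* One purely positive cell and one purely negative cell carry the remaining masses.

The total mass of a gadget pair, under either law, does not depend on its state. We require
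$$B^{L-1}\gamma/W\le1/16\qquad\text{and}\qquad\alpha b^L\le1/8.\tag{2}$$
The gadgets then have total size $(2\gamma/W)\sum_{l<L}B^l\le2/15$, and the alarms have total mass at most $2\alpha b^L\le1/4$. Both fillers therefore have mass at least $1/2$. Since $B\ge8b$, condition (2) follows from
$$B^L\max(\gamma/W,\alpha)\le1.\tag{3}$$

**Lemma 1.** *For every $n\ge0$, with the convention $1/0=\infty$,*
$$A_n\le\gamma\min\Big\{L,\ \ 2+\beta L,\ \ \frac1{e^{\alpha n}-1}+\min(1,be^{-\alpha n})\Big\}.$$

*Proof.* Call a node *silent* if no positive observation falls in its alarm. Every non-root prefix of $\omega$ is silent.

Starting at the root, the learner repeatedly moves to a silent child, preferring the child whose interval contains $z$. It stops when no move is possible. At each node from which it moved, it guesses that the state is the letter of that move. It guesses that all other gadgets are neutral. It labels gadget cells by comparing their guessed levels with $z$, and gives alarms and fillers their known labels.

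If $z\notin T_u$, all possible levels of gadget $u$ lie on one side of $z$, so that gadget costs nothing. If $z\in T_u$, it costs at most $\gamma$ by (1). We may thus assume that $z$ lies in the root interval. The nodes whose intervals contain $z$ form a path $u_0,\dots,u_D$, and at most $L$ of them own gadgets. This proves the first bound.

Let $\tau$ be the largest $l\le D$ for which $u_l$ is a prefix of $\omega$. Let $\hat\tau\ge\tau$ be the largest $l\le D$ for which $u_1,\dots,u_l$ are all silent. The walk visits $u_0,\dots,u_{\hat\tau}$ and no later $u_l$. For $l<\tau$, the state of $u_l$ is guessed correctly. For $l>\hat\tau$, it is neutral and is guessed to be neutral. Only $u_\tau,\dots,u_{\hat\tau}$ can therefore contribute.

For $\tau<l<D$, gadget $u_l$ is neutral and $z$ is within $\beta t_l/2$ of its level, so it costs at most $\beta\gamma$. Adding the costs of $u_\tau$ and $u_D$ proves the second bound.

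Finally, $\hat\tau-\tau\ge j$ requires $j$ specified alarms of mass $\alpha$ to be silent, which has probability at most $e^{-j\alpha n}$. Hence $\mathbb E(\hat\tau-\tau)\le1/(e^{\alpha n}-1)$. Gadget $u_\tau$, if present, is guessed correctly unless one of its $b-1$ children off the hidden path is silent. That event has probability at most $\min(1,be^{-\alpha n})$. ∎

From now on, $\omega$ is a uniformly random leaf and $\mathcal D$ is a sample of size $N$ from the corresponding pair.

**Lemma 2.** $I(\omega;\mathcal D)\le2N(3\gamma W+2\alpha L)$.

*Proof.* Let $(P_+^0,P_-^0)$ be the reference pair in which every gadget is neutral and every alarm has mass $\alpha$. We bound $\mathrm{KL}(P_\pm^\omega\|P_\pm^0)$ cell by cell.

Consider a gadget pair at depth $l$ on the hidden path, with cell size $m=\gamma/(kt_l)$. Under either law, its two masses differ from the reference masses by $\pm mt_l/2$, and the reference masses are at least $m/4$. By $\ln x\le x-1$, the pair contributes at most
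$$2\,\frac{(mt_l/2)^2}{m/4}=\frac{2\gamma t_l}k.$$
Since $t_{l+1}\le t_l/8$, all gadgets together contribute at most $3\gamma W$.

Alarms contribute zero. The positive filler has reference mass $F\ge1/2$ and true mass $F+\alpha L\le1$, so it contributes at most $2\alpha L$. The negative filler is unchanged.

Both divergences are thus at most $3\gamma W+2\alpha L$. By joint convexity, so is the divergence between the unlabeled laws. Mutual information is at most the average divergence from any fixed reference law, and $\mathcal D$ contains $2N$ independent observations. ∎

**Lemma 3.** *If $I(\omega;\mathcal D)+\ln M\le kL/8$, then $S^\circ_{N,M}\ge\gamma L/16$.*

*Proof.* Given $\omega$, choose $\pi'$ so that $z$ is the midpoint of $T_\omega$. For the prefix $u$ of depth $l<L$, the point $z$ is at distance at least $t_l/4$ from both endpoints of $T_u$.

Let $X^+_{l,i}$ and $X^-_{l,i}$ be independent uniform points in the higher-level and lower-level cells of the $i$th pair of $u$. If $r(X^+_{l,i})\le r(X^-_{l,i})$, every threshold on $r$ mislabels at least one of them. By (1), every score $r$ satisfies
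$$\inf_t\mathcal E_{\pi'}(1\{r>t\})\ \ge\ V(r):=\frac\gamma{4k}\sum_{l,i}\Pr\big(r(X^+_{l,i})\le r(X^-_{l,i})\big),\tag{4}$$
where the probability is over the two points only.

Let $j^*$ be the least index minimizing $V(\hat r_j)$. Let $Z$ consist of $\mathcal D$, the learner's random seed, and $j^*$. Then $I(\omega;Z)\le I(\omega;\mathcal D)+\ln M\le kL/8$.

Order the $kL$ independent bits of $\omega$ by depth. The bits preceding the $i$th bit of letter $l+1$ determine $u$. Guess this bit by drawing a uniform point from each of $C_{u,i,0}$ and $C_{u,i,1}$ and naming the cell where $\hat r_{j^*}$ is larger, with ties broken arbitrarily. The error probability $e_{l,i}$ of this guess is at most the expectation of the corresponding probability in $V(\hat r_{j^*})$.

Write $H$ for the binary entropy. The chain rule, Fano's inequality and Pinsker's inequality give
$$\frac{kL}8\ \ge\ \sum_{l,i}I(\text{bit}_{l,i};Z,\text{preceding bits})\ \ge\ \sum_{l,i}\big(\ln2-H(e_{l,i})\big)\ \ge\ 2\sum_{l,i}\big(\tfrac12-e_{l,i}\big)^2 .$$
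By the Cauchy–Schwarz inequality, the average of the $e_{l,i}$ is at least $1/4$. Hence $\mathbb E\min_jV(\hat r_j)\ge\gamma L/16$, and (4) completes the proof. ∎

**Choice of parameters.** Set $N=2n$, $\gamma=\varepsilon/2$, $\beta=1/2$ and $L=\max(1,\lfloor\ell/750\rfloor)$. Then $L\ge\ell/1500$, so $\ln M\le L$ and $L\ge(1+\ell)/1501$. It suffices to verify $A_n\le\varepsilon$ and the hypothesis of Lemma 3, which then gives $S^\circ_{2n,M}\ge\varepsilon L/32$.

*Case 1: $\ell<750$.* Here $L=1$. Take $\alpha=0$, $W=1/2$ and $k\ge8(3N\gamma+1)$. Condition (2) holds because $\varepsilon\le1/16$. Lemma 1 gives $A_0\le\gamma$, and Lemma 2 gives $I(\omega;\mathcal D)+\ln M\le3N\gamma+1\le k/8$.

*Case 2: $\ell\ge750$ and $\varepsilon\ge n^{-2}$.* Take $k=120$, $\alpha=1/n$ and $W=\min\{1/2,1/(n\varepsilon)\}$, so that $B=2^{242}$. Put $G=\min\{n,1/(n\varepsilon^2)\}$.

Since $\ell\le3\log n$, we have $G\ge2^{\ell/3}\ge B^L$. Also $\varepsilon=(n^{-1}\cdot n\varepsilon^2)^{1/2}\le1/G$. Thus $\gamma/W=\max(\varepsilon,n\varepsilon^2/2)\le1/G$ and $\alpha\le1/G$, which proves (3).

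Lemma 1 gives $A_n\le\gamma(1/(e-1)+1)\le\varepsilon$. Lemma 2 gives
$$I(\omega;\mathcal D)+\ln M\le6+8L+L\le15L=kL/8.$$

*Case 3: $\ell\ge750$ and $\varepsilon<n^{-2}$.* Take $k=120$, $\alpha=0$ and $W=1/2$. Modify the construction by giving size zero to every gadget off the hidden path, with the fillers again carrying the remaining mass. The surviving gadgets have total size
$$\mu=\sum_{l<L}2\gamma/t_l\le\varepsilon\,2^{122L}\le\varepsilon\,2^{\ell/6}.$$
From $\varepsilon<n^{-2}$ we get $n\varepsilon\le2^{-\ell/3}$, so $4n\mu\le2^{-123}$. In particular, both fillers have mass at least $1-\mu\ge1/2$, and (2) is not needed.

The learner of Lemma 1 now pays only at $u_\tau$, so $A_n\le\gamma$. The proof of Lemma 3 uses only gadgets on the hidden path and remains valid.

The law of each observation dominates $1-\mu$ times a law on the fillers that does not depend on $\omega$. We can therefore generate the observation by tossing a coin of bias $\mu$, independent of $\omega$, and drawing from that fixed law when the coin fails. If all $4n$ coins fail, the sample is independent of $\omega$. Conditioning on the coins gives
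$$I(\omega;\mathcal D)\le4n\mu\cdot kL\ln2\le L.$$
Since $\ln M\le L$, Lemma 3 applies. ∎

### A.3 Proof of Proposition 2

Fix $Q=Q_{t-1}$ and $x$, and write $F(f,y)=\Phi(Q+\zeta(x,f,y))$. This is continuous in $f$. At $f=f_t(x)$, one of three statements therefore holds:

- $F(f,1)=F(f,0)$;
- $f=0$ and $F(0,1)\le F(0,0)$;
- $f=1$ and $F(1,1)>F(1,0)$.

In each case,
$$\max_yF(f,y)=\mathbb E_{y\sim\mathrm{Ber}(f)}F(f,y).\tag{5}$$

Consider one coordinate, with current value $u$, weight $\xi$ and increment $\zeta$. It does not change if $\xi=0$. If $\xi>0$, then $\nu:=|f-g|\in(w,1]$. Under $y\sim\mathrm{Ber}(f)$ we have $\mathbb E\zeta=-\xi\nu$ and $\zeta^2\le\xi\le1$. Taylor's theorem gives
$$
\mathbb E(u+\zeta)_+^4-u_+^4\le\xi\big(-4\nu u_+^3+6(u_++1)^2\big)\le\xi\big(-4\nu u_+^3+12u_+^2+12\big)\le\frac{28}{\nu^2}.
$$
The last step uses that the cubic is largest at $u_+=2/\nu$, where it equals $16/\nu^2+12$.

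On each side of $f$, the $j$th grid point at distance greater than $w$ has distance greater than $jw$. By (5), each round therefore increases $\Phi$ by at most
$$2\sum_{j\ge1}\frac{28}{(jw)^2}\le\frac{112}{w^2}.$$
Every coordinate of $Q_N$ is consequently at most $(112N/w^2)^{1/4}\le N\Delta$.

The function $f_t$ depends only on the first $t-1$ pairs. Taking expectations and averaging over $t$, the returned pilot satisfies
$$\mathbb E\,\mathbb E_q\big[\pm\xi_{g,\pm}(X,f(X))\,(\eta(X)-g)\big]\le\Delta.\tag{6}$$

Let $e_g\ge0$ be the integrand of $\rho_g(h_g)$. Pointwise,
$$(\eta-g)_+=h_g(\eta-g)+e_g,\qquad(g-\eta)_+=(1-h_g)(g-\eta)+e_g.$$
Multiply these identities by $\varphi((g-f)/w)$ and $\varphi((f-g)/w)$, respectively. The claim follows from (6) and $1\{t\ge2\}\le\varphi(t)\le1$. ∎

### A.4 Proof of Theorem 2

The bound is continuous in $\varepsilon$, so we may assume that for each $\pi'$ some learner has expected excess risk at most $\varepsilon$ throughout $\mathcal P$. Put $\varepsilon_0=\varepsilon/2$.

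As $\pi'$ varies, the value $c$ in Proposition 1 covers $[0,1/(1+\pi)]$. For larger $c$, the classifier $h_c=0$ is optimal, because $\eta\le1/(1+\pi)$. From the first sample, of size $n$, we thus obtain classifiers with
$$\mathbb E\rho_c(h_c)\le\varepsilon_0\quad\text{for each }c.\tag{7}$$

Run Algorithm 1 with
$$K=\lceil\log(1/\varepsilon_0)\rceil,\qquad J=\min\{K,\lceil3\ell_0/2\rceil\},\qquad\ell_0=\ell(N,\varepsilon_0).$$
If $J=K$, which includes the case $N=0$, then $w=1$ and no pilot is used; put $\Delta=0$. Otherwise $w\ge(\varepsilon_0/2)(N\varepsilon_0^2)^{-3/2}$, so $\Delta\le6\varepsilon_0$.

For a multiple $u$ of $\delta$ in $[0,1]$, define
$$\mathrm{FN}(u)=\mathbb E\,\mathbb E_q\big[(\eta-u)_+1\{s<u\}\big],\qquad\mathrm{FP}(u)=\mathbb E\,\mathbb E_q\big[(u-\eta)_+1\{s>u\}\big].$$
By (7), an event $\{h_m=0\}$ with fixed $m\le u$ contributes at most $\varepsilon_0$ to $\mathrm{FN}(u)$. Likewise, an event $\{h_m=1\}$ with fixed $m\ge u$ contributes at most $\varepsilon_0$ to $\mathrm{FP}(u)$. Note also that $\mathrm{FN}(1)=\mathrm{FP}(0)=0$.

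*False negatives.* Let $u<1$, and let $g$ be the multiple of $w$ with $u\in[g,g+w)$. If $s(x)<u$, then $v(x)\le g+w$, and one of the following holds. Only the first can occur when $w=1$.

- $v(x)=g+w$. The bisection must leave the chain of left-closed, right-open dyadic intervals containing $u$, and must do so by moving down. Thus $h_m(x)=0$ at some midpoint $m\le u$ of this fixed chain. There are at most $J$ such midpoints, contributing at most $J\varepsilon_0$.
- $v(x)\le g$ and $f(x)\le g-2w$. By Proposition 2 and (7), this contributes at most $\varepsilon_0+\Delta$.
- $v(x)\le g$ and $f(x)>g-2w$. Conditions (a) and (b) then fail at $v(x)$, so (c) holds. Hence $h_v(x)=0$ for one of at most four multiples $v$ of $w$ in $(g-4w,g]$. This contributes at most $4\varepsilon_0$.

Therefore $\mathrm{FN}(u)\le(J+5)\varepsilon_0+\Delta$.

*False positives.* Let $u>0$, and let $g$ be the multiple of $w$ with $u\in(g-w,g]$. If $s(x)>u$, then $v(x)\ge g$. When $v(x)=g$, the symmetric bisection argument contributes at most $J\varepsilon_0$. When $v(x)>g$, condition (c) fails at $g$, so $f(x)\ge g+2w$ or $h_g(x)=1$. Therefore $\mathrm{FP}(u)\le(J+2)\varepsilon_0+\Delta$.

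For any $c\in[0,1)$, choose the multiple $u$ of $\delta$ with $u\le c<u+\delta$. Then
$$
\mathbb E\rho_c(1\{s>c\})\le\delta+\mathrm{FN}(u+\delta)+\mathrm{FP}(u)\le(20+2J)\varepsilon_0\le(22+3\ell_0)\varepsilon_0 .
$$
Finally, $\ell_0\le\ell(N,\varepsilon)+2$, and $\hat r>\theta$ is equivalent to $s>\theta/(1+\theta)$. Proposition 1 gives the stated bound. ∎

### A.5 Proof of Theorem 3

Write $\ell=\ell(N,\varepsilon)$. If $\ell<484$, use the model of Case 1 in Section A.2, which works for any $N$. It has $A_0\le\varepsilon$ and $S^\circ_{N,1}\ge\varepsilon/32$.

Otherwise, let $L\ge1$ be the largest integer with $(2^{242}L)^L\le2^{\ell/2}$, so that $L\gtrsim\ell/\log\ell$. Use the construction of Section A.2 with
$$k=120,\qquad\beta=\frac1{2L},\qquad\alpha=0,\qquad\gamma=\frac\varepsilon3,\qquad W=\min\Big\{\frac12,\frac1{N\varepsilon}\Big\}.$$
Then $B=2^{242}L$ and $\gamma/W\le\max(\varepsilon,N\varepsilon^2)\le2^{-\ell/2}$, so (3) holds. Lemma 1 gives $A_0\le5\gamma/2\le\varepsilon$. Lemma 2 gives $I(\omega;\mathcal D)\le2$, and Lemma 3 yields $S^\circ_{N,1}\ge\varepsilon L/48$. ∎

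### A.6 Proof of Theorem 4

For each sufficiently large integer $m$, build a model $\mathcal P_m$ as in Section A.2, with
$$k=120,\qquad\alpha=1/m,\qquad\gamma=m^{-a}/3,\qquad W=\min\{1/2,m^{a-1}\}.$$
Take $\beta=1/2$ if $a\ge1$, and $\beta=1/(2L)$ if $a<1$. Let $L=L_m$ be the largest integer with $B^L\le\min(m,m^{2a-1})$. Then (3) holds. Moreover, $L_m\asymp\log m$ if $a\ge1$, and $L_m\asymp\log m/\log\log m$ if $a<1$.

Translate these models so that different values of $m$ use disjoint cells, and let $\mathcal P$ be their union.

At sample size $m$, Lemma 2 bounds the information in $\mathcal P_m$ by $2+4L_m\le kL_m/8$. Lemma 3 therefore gives $S^\circ_{m,1}(\mathcal P)\ge m^{-a}L_m/48$, which is the claimed lower bound.

For the upper bound, apply the learner of Lemma 1 for $\mathcal P_m$ on the cells of $\mathcal P_m$, for every $m$. Put $\psi(x)=1/(e^x-1)+be^{-x}$. With a sample of size $n$, the expected excess risk on $\mathcal P_m$ is at most $m^{-a}\psi(n/m)$. When $a<1$, it is also at most $m^{-a}$.

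The function $x^a\psi(x)$ is bounded on $(0,\infty)$ when $a\ge1$, and $x^a\min\{1,\psi(x)\}$ is bounded when $a<1$. In both cases the risk is $O(n^{-a})$ uniformly in $m$. Hence $A_n(\mathcal P)=O(n^{-a})$.

For $a\ge1$, Theorem 2 with $N=0$ now gives
$$n^{-a}\log n\ \lesssim\ S_n\ \lesssim\ A_n\log(1/A_n)\ \lesssim\ n^{-a}\log n.$$
Since $x\log(1/x)$ is increasing near zero, both exact rates follow. ∎

## References

Arias-Castro E, Candès EJ, Helgason H, Zeitouni O (2008) Searching for a trail of evidence in a maze. *Annals of Statistics* 36.

Audibert JY, Tsybakov AB (2007) Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.

Beygelzimer A, Langford J, Ravikumar P (2009) Error-correcting tournaments. *ALT*.

Blanchard G, Lee G, Scott C (2010) Semi-supervised novelty detection. *Journal of Machine Learning Research* 11.

Cesa-Bianchi N, Lugosi G (2003) Potential-based algorithms in on-line prediction and game theory. *Machine Learning* 51.

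Charoenphakdee N, Sugiyama M (2019) Positive-unlabeled classification under class prior shift and asymmetric error. *SDM*.

Clémençon S, Vayatis N (2010) Overlaying classifiers: a practical approach to optimal scoring. *Constructive Approximation* 32.

du Plessis MC, Niu G, Sugiyama M (2014) Analysis of learning from positive and unlabeled data. *NIPS*.

Gibbs I, Tibshirani RJ (2025) Sample-efficient omniprediction for proper losses. arXiv:2510.12769.

Gopalan P, Kalai AT, Reingold O, Sharan V, Wieder U (2022) Omnipredictors. *ITCS*.

Kiryo R, Niu G, du Plessis MC, Sugiyama M (2017) Positive-unlabeled learning with non-negative risk estimator. *NIPS*.

Langford J, Zadrozny B (2005) Estimating class membership probabilities using classifier learners. *AISTATS*.

Lee G, Scott C (2010) Nested support vector machines. *IEEE Transactions on Signal Processing* 58.

Liu J, Luo H, Ratliff LJ (2026) Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023.

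Nakajima S, Sugiyama M (2021) Positive-unlabeled classification under class-prior shift: a prior-invariant approach based on density ratio estimation. arXiv:2107.05045.

Okoroafor P, Kleinberg R, Kim MP (2025) Near-optimal algorithms for omniprediction. *FOCS*.

Scott C (2012) Calibrated asymmetric surrogate losses. *Electronic Journal of Statistics* 6.

Vovk V, Takemura A, Shafer G (2005) Defensive forecasting. *AISTATS*.

Yang Y (1999) Minimax nonparametric classification, part I: rates of convergence. *IEEE Transactions on Information Theory* 45.
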